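# Inference on monotone unidimensionality of data matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probe set on a microarray can be summarized by one index per array if every probe responds monotonically to that index. Nonlinear responses raise the rank of the mean matrix, so a rank test cannot decide whether such an index exists. We study the minimax limits of testing for it, for an $n\times m$ matrix with bounded means and independent Gaussian errors of known, fixed variance. Let $L=\log(nm)$, assume $n\ge L^2$, and fix $\eta>0$. For $2\le m\le n^{2/3-\eta}$, the smallest detectable root mean square departure has the exact order $L^{-1}\log(1+\sqrt{L/m})$, which is $\log\log n/\log n$ for fixed $m$. This rate does not improve if the mean has rank two and both its probe effects and its target direction are known. For $m\ge n^{2/3+\eta}$, the rate is $n^{-1/3}L^{-5/3}$, up to a factor $(\log L)^3$. In the remaining range we determine it up to a factor $L^2$.

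## 1. Introduction.

An oligonucleotide array measures each gene through several probes. With $n$ arrays and $m$ probes, the intensities for one gene form an $n\times m$ matrix $Y$, and each row is usually reduced to a single expression index. Li and Wong (2001) based this reduction on the model
$$y_{ij}=\theta_i\phi_j+\varepsilon_{ij}.\tag{1}$$
Feng and He (2009) asked whether one index per array is adequate. They formulated the question through the rank of the mean matrix. For fixed $m$, they constructed root-$n$ tests for a second component along a target direction, such as a contrast between tumor and normal tissue. Feng and He (2014) gave robust versions.

The existence of an adequate index is a weaker property than (1). Probes saturate, and different probes do so at different concentrations [Hekstra et al. (2003)]. A single concentration then produces a mean matrix of rank greater than one. What the index requires is that all probes put the arrays in the same order.

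**Definition 1.1.** A matrix $M$ is *monotone unidimensional* if $M_{ij}=f_j(\theta_i)$ for some real numbers $\theta_i$ and nondecreasing functions $f_j$. Equivalently, any two rows of $M$ are comparable in the coordinatewise order.

We ask how far the mean matrix must be from this class before a test can detect the departure. For bounded means, Gaussian errors of known variance and $n\ge\log^2(nm)$, our main theorem gives the following orders. Here $\eta>0$ is fixed.

| Shape of the matrix | Smallest detectable root mean square distance |
|---|---|
| $m\ge2$ fixed | $\log\log n/\log n$ |
| $\log n\le m\le n^{2/3-\eta}$ | $(m\log n)^{-1/2}$ |
| $m\ge n^{2/3+\eta}$ | $n^{-1/3}(\log m)^{-5/3}$, up to a factor $(\log\log m)^3$ |

The lower bound in the first two lines holds within the rank-two model of Feng and He, even when the probe effects and the target direction are known. For fixed $m$, a second singular component becomes visible at size $n^{-1/2}$. In the worst case, it cannot be attributed to a second index until its size reaches $\log\log n/\log n$.

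Definition 1.1 corresponds to the monotone homogeneity model of Mokken (1971). Holland and Rosenbaum (1986) derived observable consequences of that model, and Stout (1987) proposed a test for binary items. In two-way tables the hypothesis is the absence of qualitative interaction, which was tested by Azzalini and Cox (1984).

The existing minimax theory for this model concerns estimation. Flammarion, Mao and Rigollet (2019) obtained the rate $m^{-1/2}+n^{-1/3}$, up to logarithms. Pilliat, Carpentier and Verzelen (2024) estimated the order of the rows optimally, up to logarithms, in polynomial time. Mao, Pananjady and Wainwright (2020) treated matrices that are monotone in both directions. The closest testing result is due to Juditsky and Nemirovski (2002). They showed that testing monotonicity of a smooth function of a *known* argument is nearly as hard as estimating the function. We know of no earlier minimax testing rates when the argument is latent.

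Our proofs use the duality between polynomial approximation and moment matching, developed by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The order $\log\log n/\log n$ is familiar from deconvolution on a bounded interval [Rigollet and Weed (2019); Wu and Yang (2020)]. The new difficulty is that the rows lie on an unknown, nonsmooth curve in a space of growing dimension, and their distances from it must be resolved below the noise level. Lemma 2.1 overcomes this with a band-limited randomized projection whose constants depend on neither the curve nor the dimension.

Section 2 gives the model and the estimation tools. Section 3 states the main theorem and constructs the tests. Section 4 describes two least favorable cases, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model and estimation.

### 2.1. A monotone model with Gaussian errors.

Put $N=nm$ and $L=\log N$. We observe $Y=M+Z$ under the following assumptions.

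- **(M1)** The entries of $M$ lie in $[0,1]$.
- **(M2)** The entries of $Z$ are independent $N(0,\sigma^2)$, with $\sigma>0$ known and fixed.
- **(M3)** $m\ge2$, $n\ge L^2$ and $N\to\infty$.

If the array effects are random, $M$ is the mean given those effects. A random second component therefore counts as a departure here, whereas Feng and He allow one under their null hypothesis.

We write $M_i$ for the $i$th row, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The positive and negative parts $x_\pm=\max(\pm x,0)$ are taken entrywise. Let $\mathcal U$ be the set of monotone unidimensional matrices satisfying (M1). Let $\mathcal U^\uparrow$ consist of its members with nondecreasing columns, and let $\mathcal U_q$ consist of its members with entries in $q^{-1}\mathbb Z$. A nondecreasing column with such entries is determined by $q$ crossing positions, so
$$\log\#\mathcal U_q\le\log\{n!\,(n+1)^{mq}\}\le H_q:=(n+mq)L.\tag{2}$$

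The distance from the null hypothesis and the minimax risk are
$$d(M)=N^{-1/2}\min_{B\in\mathcal U}\|M-B\|,\qquad
\mathcal R(\rho)=\inf_\psi\Big\{\sup_{M\in\mathcal U}E_M\psi+\sup_{d(M)\ge\rho}E_M(1-\psi)\Big\}.$$
Tests $\psi$ may be randomized. Constants $c,C$ may depend on $\sigma$ and $\eta$, and inequalities are asserted for large $N$.

We use the standard device of splitting the noise. Let $G_1,G_2,G_3$ be independent matrices of independent $N(0,3\sigma^2)$ entries, with average $\bar G$. Then
$$Y^{(k)}=Y+G_k-\bar G=M+Z^{(k)},\qquad k=1,2,3,$$
are independent observations of $M$ with error variance $s^2=3\sigma^2$.

### 2.2. Estimating the distance from a monotone curve.

A *monotone arc* is a continuous curve in $\mathbb R^m$, with two endpoints, along which every coordinate is nondecreasing. A *trigonometric polynomial* is a finite sum $\sum_\omega a_\omega e^{\mathrm i\langle\omega,x\rangle}$ with frequencies $\omega\in\mathbb R^m$.

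**Lemma 2.1.** *There is a universal constant $C_0$ with the following property. Let $0<\delta\le\tau$, and let $I$ be a monotone arc of diameter at most $2\tau$. Then there are finitely many points $p_k\in I$ and trigonometric polynomials $w_k$ such that:*

*(a) $w_k\ge0$ and $\sum_kw_k=1$ on $\mathbb R^m$;*

*(b) all frequencies have norm at most $C_0/\delta$, and the absolute values of all coefficients of all the $w_k$ sum to at most $\exp\{C_0\log^2(2e\tau/\delta)\}$;*

*(c) $\sum_kw_k(x)|x-p_k|^2\le C_0\delta^2$ whenever $x$ is within $\delta/12$ of $I$.*

By (a), the sum in (c) is at least the squared distance from $x$ to $I$, for every $x$. The next lemma describes frequencies that can be estimated from one row. Put
$$\ell=\log\big(1+\sqrt{L/m}\big),\qquad \rho_1=\ell/L,$$
and note that $c/L\le\sqrt m\,\rho_1\le L^{-1/2}$.

**Lemma 2.2.** *For each $\kappa\in(0,1/2)$ there is $c_\kappa>0$ with the following property. For every $\omega$ with $|\omega|\le c_\kappa/(\sqrt m\,\rho_1)$, there is a function $e_\omega$ such that $|e_\omega|\le N^\kappa$ and, whenever $y\sim N(x,s^2I_m)$ with $x\in[0,1]^m$,*
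$$|Ee_\omega(y)-e^{\mathrm i\langle\omega,x\rangle}|\le e^{-\sqrt L}\,1\{m<L\}.$$

### 2.3. Estimating the order of the arrays.

In this subsection $n$ is a power of two. For $b\in\{1,2,4,\dots,n/2\}$ and $x\in\{b,2b,\dots,n-b\}$, define the block contrasts
$$z_{bxj}(M)=b^{-1/2}\sum_{i=x-b+1}^{x}(M_{i+b,j}-M_{ij}).$$
Write $z_b(M)$ for the array of contrasts at scale $b$. Then $\|z_b(M)\|\le2\|M\|$.

**Lemma 2.3.** *Every $M$ satisfying (M1) obeys*
$$\min_{F\in\mathcal U^\uparrow}\|M-F\|\le6\sum_b\|z_b(M)_-\|.$$

Let $M^\pi$ denote the matrix with rows $M_{\pi(1)},\dots,M_{\pi(n)}$.

**Lemma 2.4.** *Suppose that $m\ge n^{2/3}$. There is a permutation $\hat\pi$, computed from $Y^{(1)}$, such that*
$$\min_{F\in\mathcal U^\uparrow}\|M^{\hat\pi}-F\|^2\le CL^3n^{1/2}m^{3/4}$$
*with probability tending to one, uniformly over $M\in\mathcal U$.*

Pilliat, Carpentier and Verzelen (2024) obtain a faster rate in their sampling model. Lemma 2.4 is enough for our purpose and has a short proof.

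## 3. Hypothesis testing.

Recall that $\rho_1=L^{-1}\log(1+\sqrt{L/m})$, and put $\rho_2=n^{-1/3}L^{-5/3}$.

**Theorem 3.1.** *Assume (M1)–(M3) and fix $\eta>0$. There are constants $c,C>0$, depending only on $\sigma$ and $\eta$, such that:*

*(i) $\mathcal R\big(c(\rho_1+\rho_2)\big)\to1$;*

*(ii) if $m\le n^{2/3-\eta}$, then $\mathcal R(C\rho_1)\to0$;*

*(iii) if $m\ge n^{2/3+\eta}$, then $\mathcal R\big(C\rho_2(\log L)^3\big)\to0$;*

*(iv) in all cases, $\mathcal R\big(C\{(L/m)^{1/2}+(L/n)^{1/3}\}\big)\to0$.*

The separations in (i) and (iv) differ by a factor of at most $CL^2$. Testing is therefore as hard as estimation, up to logarithms, for every shape allowed by (M3). Parts (ii) and (iii) identify the logarithmic gain. We now describe the three tests, in which $C_1,\dots,C_4$ are sufficiently large constants and $\tau=C_2\sqrt L$.

### 3.1. Test for a matrix with few probes.

Let $\delta=C_1\sqrt m\,\rho_1$ and $q=\lceil12\sqrt m/\delta\rceil$. A *path* is a polygonal arc from $0$ to $(1,\dots,1)$ in which each step adds $1/q$ to one coordinate. There are at most $m^{mq}$ paths.

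For a path $\Gamma$ and a row $i$, let $c_i$ be a vertex of $\Gamma$ nearest to $Y_i^{(1)}$. The set $I_i=\{p\in\Gamma:|p-c_i|\le\tau\}$ is a monotone arc. Apply Lemma 2.1 to it, obtaining points $p_{ik}$ and weights $w_{ik}$. In $w_{ik}$, replace each exponential by $e_\omega(Y_i^{(2)})$, and call the real part of the result $\hat w_{ik}$. Define
$$S(\Gamma)=\sum_{i=1}^n\Big\{|Y_i^{(3)}-c_i|^2-ms^2+\sum_k\hat w_{ik}\big(|Y_i^{(3)}-p_{ik}|^2-|Y_i^{(3)}-c_i|^2\big)\Big\}.\tag{3}$$
We reject when $\min_\Gamma S(\Gamma)>(2C_0+1)n\delta^2$. For fixed $m$, the minimum involves only $n^{o(1)}$ paths.

### 3.2. Test for a matrix with many probes.

First append simulated rows with mean $(1,\dots,1)$ until $n$ is a power of two. This preserves the null hypothesis and does not decrease the Frobenius distance from it. Then order the rows of $Y^{(2)}$ and $Y^{(3)}$ by $\hat\pi$.

By Lemma 2.3, it suffices to look for negative contrasts. Let $T_K$ be the Chebyshev polynomial of degree $K=\lfloor c_1L/\log L\rfloor$, where $c_1$ is small, and put
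$$P_R(z)=\frac{R}{2K^2}\{1-T_K(1-2z/R)\}.$$
We have $|T_K'|\le K^2$ on $[-1,1]$ and $T_K(1+t)\ge1+K^2t$ for $t\ge0$. Hence
$$|P_R(z)|\ge z_-\ \text{ on }\mathbb R,\qquad 0\le P_R(z)\le\min(z,R/K^2)\ \text{ on }[0,R].\tag{4}$$
The resolution $K^{-2}$ at the end of an interval was used in a different problem by Wu and Yang (2019).

We choose $R$ by the usual construction of confidence bands for monotone functions [see Dümbgen (2003)]. Extend each column by $0$ for $i\le0$ and by $1$ for $i>n$. For dyadic $b'\in[b,n]$, let $W_{b'xj}$ be the average of column $j$ over $(x+b',x+2b']$ minus its average over $(x-2b',x-b']$. Set
$$R_{bxj}=\min\Big\{3\tau,\ \frac1L+\min_{b'}\sqrt b\,\Big(W_{b'xj}(Y^{(2)})+\frac{\tau}{\sqrt{b'}}\Big)_+\Big\},$$
$$Q_{bxj}(z)=\begin{cases}0,& z_{bxj}(Y^{(2)})>\tau,\\ z^2,& z_{bxj}(Y^{(2)})<-\tau,\\ P_{R_{bxj}}(z)^2,&\text{otherwise.}\end{cases}$$

If $y\sim N(z,2s^2)$ and $\xi\sim N(0,2s^2)$ are independent, then $\hat Q(y)=E\{Q(y+\mathrm i\xi)\mid y\}$ is unbiased for $Q(z)$, for any polynomial $Q$. Let
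$$S_b=\sum_{x,j}\hat Q_{bxj}\big(z_{bxj}(Y^{(3)})\big),\qquad A^2=mn^{1/3}L^{2/3}K^{-4}.$$
We reject when $\sum_b(S_b)_+^{1/2}>C_3A\log L$.

### 3.3. A least squares test for any shape.

Let $q=\lceil(n/L)^{1/3}\rceil$. We reject when
$$\min_{B\in\mathcal U_q}\|Y-B\|^2-N\sigma^2>C_4(Nq^{-2}+H_q).$$
This is the testing counterpart of the least squares analysis of Flammarion, Mao and Rigollet (2019).

### 3.4. Estimating the variance from replicates.

Suppose that $\sigma$ is unknown but smaller than a known $\sigma_0$, and that $Y$ is the average of two independent technical replicates. Their difference gives an estimate $\hat\sigma^2=\sigma^2+O_P(N^{-1/2})$ that is independent of $Y$. Add Gaussian noise of variance $(\sigma_0^2-\hat\sigma^2)_+$ to $Y$. The resulting law is contiguous to the one with variance $\sigma_0^2$, so parts (ii)–(iv) of Theorem 3.1 remain valid.

## 4. Least favorable cases.

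### 4.1. Example 1: a second component on a known target.

Let $a\in\{-1,1\}^n$ take each value at least $n/3$ times. Let $\phi\in\{-1,0,1\}^m$ have $\lfloor m/2\rfloor$ entries of each sign. Consider the matrices of rank at most two given by
$$M_{ij}=\theta_i+\mu\,a_i\phi_j.\tag{5}$$

**Theorem 4.1.** *Assume (M2), (M3) and $m\le n$, and fix an integer $r\ge1$. There are a number $\mu\asymp\rho_1^{\,r}$ and two laws for independent array effects $\theta_1,\dots,\theta_n$ such that (5) satisfies (M1) and the following hold, with constants that may depend on $r$.*

*(a) Under the first law, $M_{ij}=f_j(\theta_i)$, where $1/2\le f_j'\le3/2$ and the first $r$ derivatives of $f_j$ are uniformly bounded.*

*(b) Under the second law, $d(M)\ge c\mu$ with probability tending to one.*

*(c) The total variation distance between the two laws of $Y$ tends to zero.*

For fixed $m$, the contrast $a^TY\phi$ detects the second component of (5) with probability tending to one under both laws. Under the first law, however, one index describes the probe set exactly. Since $r$ is arbitrary, no finite number of bounded derivatives restores a polynomial rate for fixed $m$.

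### 4.2. Example 2: many probes with small reversals.

The second obstruction remains when the order of the arrays under the null hypothesis is known.

**Theorem 4.2.** *Assume (M2) and (M3). There are two laws for $M\in[0,1]^{n\times m}$ with the following properties. The first is supported on $\mathcal U^\uparrow$. Under the second, $d(M)\ge c\rho_2$ with probability tending to one. The total variation distance between the corresponding laws of $Y$ tends to zero.*

## 5. Conclusions.

The rank of a mean matrix and the adequacy of a single index are statistically very different questions. When the number of probes is well below $n^{2/3}$, uncertainty about the latent index limits every test of the second question, and additional arrays help only logarithmically. When it is well above $n^{2/3}$, the limit comes from the unknown response curves, and additional probes help only logarithmically.

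The rate is exact only in the first regime. We have not removed the factor $(\log L)^3$ in the second, and we have not determined the logarithmic factor when $m=n^{2/3+o(1)}$. The sharp rates rely on Gaussian errors. The tests are asymptotic, and they use exhaustive search when $m$ grows.

## Appendix: Proofs.

"With high probability" means with probability tending to one, uniformly over the matrices under consideration.

### A.1. Proof of Lemma 2.1.

Given $x\in\mathbb R^m$, we run a randomized search along $I$. Repeating unreliable comparisons is a standard device in noisy search [Feige et al. (1994)]. Here we design the comparisons to be band-limited.

Let the current arc have endpoints $p\le p'$. Its diameter is $\Delta=|p'-p|$. If $\Delta\le\delta$, stop and return $p$. Otherwise, put
$$t(x)=\langle x-p,p'-p\rangle/\Delta^2.$$
This function increases from $0$ to $1$ along the arc. Choose points $u,v$ on the arc with $t(u)=1/3$ and $t(v)=2/3$. Toss $J=\lceil100\log(\Delta/\delta)\rceil$ independent coins, each with head probability $\{1-\cos\pi t(x)\}/2$. If more than half are heads, continue with the subarc from $u$ to $p'$. Otherwise, continue with the subarc from $p$ to $v$.

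Monotonicity gives
$$|v-p|^2\le\langle v-p,p'-p\rangle=2\Delta^2/3,$$
and likewise $|p'-u|^2\le2\Delta^2/3$. The diameters therefore decrease geometrically in every run. Summing over the stages at which coins are tossed, we get
$$\sum J\le C\log^2(2e\tau/\delta),\qquad \sum J/\Delta\le C/\delta,\tag{6}$$
with a universal $C$.

Index the complete sequences of outcomes by $k$. Let $p_k$ be the point returned, and let $w_k(x)$ be the probability of the sequence. Part (a) is immediate.

For a fixed sequence, the arcs visited do not depend on $x$. Thus $w_k$ is a product of factors $\{1\pm\cos\pi t(x)\}/2$. Each factor has absolute coefficient sum one and frequencies of norm at most $\pi/\Delta$. By (6), there are at most $2^{C\log^2(2e\tau/\delta)}$ sequences, and (b) follows.

For (c), take $x^*\in I$ with $|x-x^*|\le\delta/12$. Consider a stage whose arc contains $x^*$, so that $|t(x)-t(x^*)|\le1/12$. If $x^*$ precedes $u$, then $t(x)\in[-1/12,5/12]$, and the head probability is below $3/8$. If $x^*$ follows $v$, the head probability is above $5/8$. In the remaining case both subarcs contain $x^*$.

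By Hoeffding's inequality, $x^*$ is lost at this stage with conditional probability at most $e^{-J/32}\le(\delta/\Delta)^3$. In that event the returned point is still within $\Delta$ of $x^*$. If $x^*$ is never lost, the returned point is within $\delta$ of it. Therefore
$$\sum_kw_k(x)|p_k-x^*|^2\le\delta^2+E\sum\delta^3/\Delta\le C\delta^2$$
by (6), and (c) follows. ∎

### A.2. Proof of Lemma 2.2.

Write $c=c_\kappa$ and $v=\sqrt{L/m}$. If $m\ge L$, then $\ell\ge v\log2$, so $|\omega|\le c\sqrt L/\log2$. The function $e_\omega(y)=\exp(\mathrm i\langle\omega,y\rangle+s^2|\omega|^2/2)$ is unbiased, and it is bounded by $N^\kappa$ when $c$ is small.

Now let $m<L$ and $\omega\ne0$. Put $\lambda=s|\omega|$ and $u=\langle\omega,y\rangle/\lambda$. Then $u\sim N(\nu,1)$, where $|\nu|\le\sqrt L/s$ and $\lambda|\nu|\le cL/\ell$. Let $J=\lceil e^2cL/\ell\rceil$, and define
$$P(u)=\sum_{l<J}(\mathrm i\lambda)^l\,\mathrm{He}_l(u)/l!,$$
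where $\mathrm{He}_l$ is the $l$th Hermite polynomial. Since $E\,\mathrm{He}_l(u)=\nu^l$,
$$|EP(u)-e^{\mathrm i\lambda\nu}|\le(\lambda|\nu|)^J/J!\le e^{-J}.$$

Apply Cauchy's estimate to the generating function $e^{tu-t^2/2}$ on the circle $|t|=\alpha\sqrt L$. It gives
$$|\mathrm{He}_l(u)|/l!\le(\alpha\sqrt L)^{-l}N^{\alpha^2/2}e^{\alpha\sqrt L|u|}.$$
If $c\le\alpha(\log2)/s$, then $\lambda/(\alpha\sqrt L)\le v\le e^\ell$. Hence
$$|P(u)|\le N^{8c+\alpha^2/2}e^{\alpha\sqrt L|u|}.$$

Set $e_\omega(y)=P(u)\,1\{|u|\le(2+1/s)\sqrt L\}$. Choose $\alpha$, and then $c$, small enough that $|e_\omega|\le N^\kappa$ and $E|P(u)|^2\le N^{2\kappa}$. The indicator vanishes with probability at most $2N^{-2}$. By the Cauchy–Schwarz inequality, the total bias is at most $e^{-J}+2N^{\kappa-1}$. This is below $e^{-\sqrt L}$, because $J\ge cL/\log L$. ∎

### A.3. Proof of Lemma 2.3.

By Minkowski's inequality, it suffices to treat one column $f$. Its projection on the cone of nondecreasing vectors has entries in $[0,1]$. Let $v$ be $f$ minus this projection, and put $u(x)=\sum_{i\le x}v_i$. The optimality conditions for the projection give $u\ge0$, $u(0)=u(n)=0$ and
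$$|v|^2=\langle v,f\rangle=-\sum_{y=1}^{n-1}u(y)(f_{y+1}-f_y).$$

For dyadic $b\le n$, let $u_b$ be piecewise linear with knots at the multiples of $b$ and knot values
$$u_b(x)=\min\{u(y):|y-x|<b,\ y\in\{0,\dots,n\}\}.$$
Then $u_1=u$ and $u_n=0$.

At a multiple $x$ of $b$, the value $u_{2b}(x)$ is a minimum over a window, or an average of two such minima. Each of these windows contains $\{|y-x|<b\}$ and lies in $\{|y-x|<3b\}$. Hence $\alpha_{bx}=u_b(x)-u_{2b}(x)$ satisfies
$$0\le\alpha_{bx}\le\sum_{x-3b<i\le x+3b}|v_i|,\qquad\text{so}\qquad\sum_x\alpha_{bx}^2\le36\,b\,|v|^2.$$
Also, $\alpha_{bx}=0$ at $x=0$ and $x=n$. It follows that
$$u(y)=\sum_{b,x}\alpha_{bx}(1-|y-x|/b)_+ .$$
Since $\sum_y(1-|y-x|/b)_+(f_{y+1}-f_y)=b^{-1/2}z_{bx}(f)$, we obtain
$$|v|^2=-\sum_{b,x}\alpha_{bx}b^{-1/2}z_{bx}(f)\le6|v|\sum_b|z_b(f)_-|.\qquad∎$$

### A.4. Proof of Lemma 2.4.

For a permutation $\pi$ and a dyadic $b<n$, let $\nabla B$ have rows $B_{\pi(i)}-B_{\pi(i+b)}$, $i\le n-b$. The operator $\nabla$ has norm at most two. Put $q=\lceil n^{1/2}m^{-1/4}\rceil$. Call $\pi$ *admissible* if, for all $b$, all $i$ and all $B\in\mathcal U_q$,
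$$\sum_j(\nabla Y^{(1)})_{ij}\le C\sqrt{mL},\qquad\langle\nabla Y^{(1)},(\nabla B)_+\rangle\le C\sqrt{H_q}\,\|(\nabla B)_+\|.\tag{7}$$
Let $\hat\pi$ be an admissible permutation, or the identity if there is none.

By (2) and a Gaussian union bound, we can choose $C$ so that, with high probability, (7) holds with $\pm Z^{(1)}$ in place of $Y^{(1)}$ for all $\pi$ at once. Work on this event, and let $M\in\mathcal U$. A correct ordering has $\nabla M\le0$, so it is admissible. Consequently $\hat\pi$ satisfies (7) with $M$ in place of $Y^{(1)}$ and $2C$ in place of $C$.

Fix $b$, take $\pi=\hat\pi$, and let $D=(\nabla M)_+$. Every row of $\nabla M$ is either nonnegative or nonpositive. The first inequality in (7) therefore bounds the sum of the entries of $D$:
$$\|D\|_1\le2Cn\sqrt{mL}.$$

Let $U$ be uniform on $[0,1)$, and put $B=q^{-1}\lfloor qM+U\rfloor$ entrywise and $V=(\nabla B)_+$. Then $B\in\mathcal U_q$, and $V$ vanishes wherever $D$ does. Moreover, $E_UV_{ij}=D_{ij}$ and $E_UV_{ij}^2\le D_{ij}^2+D_{ij}/q$. Averaging the second inequality in (7) over $U$ gives
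$$\|D\|^2\le2C\sqrt{H_q}\,\big(\|D\|^2+\|D\|_1/q\big)^{1/2}.$$
Hence $\|D\|^2\le4C^2H_q+\|D\|_1/q$.

For $n^{2/3}\le m\le n^2$, this is $O(Ln^{1/2}m^{3/4})$. For $m>n^2$, the same bound follows from $\|D\|^2\le\|D\|_1$. Finally, $\|z_b(M^{\hat\pi})_-\|\le\|D\|$ by the Cauchy–Schwarz inequality. There are at most $2L$ scales, so Lemma 2.3 completes the proof. ∎

### A.5. Proof of Theorem 3.1(ii).

We may assume $\eta<2/3$. Take $\kappa=\eta/10$ and $C_1=C_0/c_\kappa$, so that Lemma 2.2 covers every frequency in Lemma 2.1. Note that $c/L\le\delta\le1$.

Condition on $Y^{(1)}$, and define
$$g_i=\sum_kw_{ik}(M_i)|M_i-p_{ik}|^2,\qquad G(\Gamma)=\sum_ig_i.$$
Every matrix whose rows lie on $\Gamma$ belongs to $\mathcal U$. Therefore
$$G(\Gamma)\ge N\,d(M)^2\quad\text{for every path }\Gamma.\tag{8}$$

*Bias.* The two lemmas give
$$\sum_k|\hat w_{ik}|\le N^{2\kappa},\qquad\sum_k|E\hat w_{ik}-w_{ik}(M_i)|\le e^{C\log^2L-\sqrt L}\,1\{m<L\}.$$
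Squared distances in the unit cube are at most $m$, and $Y^{(2)}$ and $Y^{(3)}$ are independent. Hence $ES(\Gamma)=G(\Gamma)+o(n\delta^2)$, uniformly in $\Gamma$.

*Fluctuation.* The $i$th term of (3) equals $|Z_i^{(3)}|^2-ms^2+|M_i-c_i|^2+X_i$, where
$$X_i=2\langle Z_i^{(3)},M_i-c_i\rangle+\sum_k\hat w_{ik}\big\{2\langle M_i-c_i+Z_i^{(3)},c_i-p_{ik}\rangle+|c_i-p_{ik}|^2\big\}.$$
The sum $\|Z^{(3)}\|^2-Ns^2$ does not depend on $\Gamma$, and it is $O_P(\sqrt N)=o_P(n\delta^2)$.

We have $|c_i-p_{ik}|\le\tau$, and hence $|M_i-c_i|\le\sqrt{g_i}+\tau$. Given $Y^{(2)}$, the variable $X_i$ is Gaussian. Its absolute mean and its standard deviation are both at most $CN^{2\kappa}\tau(\sqrt{g_i}+\tau)$. Thus the $X_i$ are independent, with squared sub-Gaussian norms at most $N^{5\kappa}(1+g_i)$.

The logarithm of the number of paths is at most $Cm^{3/2}L^2$. Apply Hoeffding's inequality for sub-Gaussian sums and a union bound. With high probability, for all $\Gamma$,
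$$\Big|\sum_i(X_i-EX_i)\Big|\le C\big\{m^{3/2}L^2N^{5\kappa}\,(n+G(\Gamma))\big\}^{1/2}.$$
Here $m^{3/2}L^2N^{5\kappa}\le n^{1-\eta/2}L^2=o(n\delta^4)$. We conclude that, with high probability,
$$|S(\Gamma)-G(\Gamma)|\le G(\Gamma)/2+n\delta^2\quad\text{for all }\Gamma.\tag{9}$$

*Power.* We have $n\delta^2=C_1^2N\rho_1^2$. By (8) and (9), the test rejects with high probability when $d(M)\ge C\rho_1$.

*Level.* Let $M\in\mathcal U$. Round each row down to a grid point $x_i^*\in q^{-1}\mathbb Z^m$. These points are pairwise comparable, so they are vertices of one path $\Gamma^*$. Also, $|M_i-x_i^*|\le\delta/12$.

With high probability,
$$|\langle Z_i^{(1)},v-x_i^*\rangle|\le C\sqrt L\,|v-x_i^*|$$
for all $i$ and all $mq+1$ vertices $v$ of $\Gamma^*$. For this path, the definition of $c_i$ gives
$$|c_i-x_i^*|^2\le2\langle Y_i^{(1)}-x_i^*,c_i-x_i^*\rangle\le2(\delta+C\sqrt L)\,|c_i-x_i^*|.$$
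Thus $x_i^*\in I_i$ when $C_2$ is large. Lemma 2.1(c) yields $G(\Gamma^*)\le C_0n\delta^2$, and (9) shows that the test accepts. ∎

### A.6. Proof of Theorem 3.1(iii).

Padding at most doubles $n$, so the condition on $m$ still holds with $\eta/2$ in place of $\eta$. Condition on $Y^{(1)}$, and write $M$ for $M^{\hat\pi}$.

Under the null hypothesis, Lemma 2.4 gives a constant $\gamma>0$ such that, with high probability,
$$M=F+D,\qquad F\in\mathcal U^\uparrow,\qquad\|D\|^2\le CL^3mn^{1/3}(n^{2/3}/m)^{1/4}\le mn^{1/3}N^{-\gamma}.\tag{10}$$
Put $\kappa=\min(\gamma,1/10)/4$.

For $1/L\le R\le3\tau$, the absolute values of the coefficients of $P_R$ sum to at most $L^{CK}$. The unbiased estimator of $z^l$ has second moment at most $\{C(z^2+l)\}^l$. We can therefore choose $c_1$ so that
$$|P_R(z)|,\quad|P_R'(z)|,\quad\operatorname{var}\widehat{P_R^2}\ \le\ N^\kappa\qquad\text{whenever }|z|\le3\tau.\tag{11}$$

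Extend $D$ and the noise by zero outside rows $1,\dots,n$. When $C_2$ is large, all the quantities $|z_{bxj}(Z^{(2)})|$ and $\sqrt{b'}\,|W_{b'xj}(Z^{(2)})|$ are at most $\tau$ with high probability. Condition on such a value of $Y^{(2)}$, and put
$$G_b=ES_b=\sum_{x,j}Q_{bxj}(z_{bxj}(M)).$$
In the first two cases of the definition of $Q_{bxj}$, the sign of $z_{bxj}(M)$ has been identified correctly. In the third case, $|z_{bxj}(M)|\le2\tau$. By (4) and Lemma 2.3,
$$\sum_bG_b^{1/2}\ge\sum_b\|z_b(M)_-\|\ge\sqrt N\,d(M)/6.\tag{12}$$

*Fluctuation.* The terms of $S_b$ for which $x/b$ has a given parity are independent. By (11), $\operatorname{var}S_b\le C(N^{1+\kappa}+G_b)$. Apply Chebyshev's inequality at each of the at most $2L$ scales. With high probability,
$$|S_b-G_b|\le G_b/2+2L^2N^{(1+\kappa)/2}\quad\text{for all }b.\tag{13}$$
Since $m\ge n^{2/3}$, we have $\sqrt N\le mn^{1/3}N^{-1/10}$. The last term of (13) is therefore $o(A^2/L^2)$.

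*Power.* We have $A\log L\asymp\sqrt N\rho_2(\log L)^3$. So (12) and (13) give the required power.

*Level.* By (13), it remains to show that (10) implies $\sum_bG_b^{1/2}\le CA\log L$.

Fix $b$. Call $(x,j)$ *bad* if $|z_{bxj}(D)|>1$, or if $\sqrt b\,|W_{b'xj}(D)|>1/L$ for some $b'$. For every $b'$,
$$\sum_{x,j}b\,W_{b'xj}(D)^2\le4\|D\|^2.$$
Hence at most $CL^3\|D\|^2$ pairs are bad.

Consider a pair that is not bad and falls in the third case of the definition of $Q_{bxj}$. Monotonicity gives $0\le z_{bxj}(F)\le\sqrt b\,W_{b'xj}(F)$, and we also have $z_{bxj}(F)\le2\tau+1$. It follows that
$$0\le z_{bxj}(F)\le R_{bxj}\le2/L+3\bar R_{xj},$$
where
$$\bar R_{xj}=\min\Big\{\tau,\ \min_{b'}\sqrt b\,\big(W_{b'xj}(F)+\tau/\sqrt{b'}\big)\Big\}.$$
Let $V_b$ be the sum of $\min\{z_{bxj}(F),R_{bxj}/K^2\}^2$ over these pairs. The pairs in the second case contribute at most $\|z_b(D)\|^2$ to $G_b$. By (4) and (11),
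$$G_b\le2V_b+N^{3\kappa}\|D\|^2=2V_b+o(A^2/L^2).\tag{14}$$

We bound $V_b$ one column at a time and drop the index $j$. The nonnegative numbers $z_{bx}(F)$ sum to at most $\sqrt b$. For any $t>0$, this gives
$$\sum_x\min\{z_{bx}(F),t\}^2\le\min(t\sqrt b,\ t^2n/b)\le t^{4/3}n^{1/3}.\tag{15}$$

We next show that
$$\sum_x\bar R_x^2\le Cn^{1/3}\tau^{4/3}.\tag{16}$$
Choose a dyadic $b_*\asymp(n\tau)^{2/3}$. By (M3), $b_*\le n$. If $b\ge b_*$, then (16) follows from $\bar R_x\le\tau$.

Suppose that $b<b_*$. Telescoping gives $\sum_xW_{b'x}(F)\le4b'/b$. If $\bar R_x>2\tau\sqrt{b/b'}$, then $W_{b'x}(F)>\tau/\sqrt{b'}$, and this can happen for at most $4b'^{3/2}/(b\tau)$ values of $x$. Classify each $x$ by the smallest $b'\le b_*$ for which $\bar R_x>2\tau\sqrt{b/b'}$, if there is one. This yields
$$\sum_x\bar R_x^2\le\frac{4\tau^2n}{b_*}+\sum_{b<b'\le b_*}\frac{8\tau^2b}{b'}\cdot\frac{4b'^{3/2}}{b\tau}\le C\Big(\frac{\tau^2n}{b_*}+\tau\sqrt{b_*}\Big),$$
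which proves (16).

Combining (16) with (15) at $t=2/(LK^2)$ gives $V_b\le CA^2$. Applying (15) at $t=3\tau$ gives a second bound,
$$V_b\le CL^5A^2\min\{(b/n^{2/3})^{1/2},\ n^{2/3}/b\}.$$
Use the first bound at the $O(\log L)$ scales with $L^{-10}\le b/n^{2/3}\le L^{10}$, and the second at all other scales. Then $\sum_bV_b^{1/2}\le CA\log L$, and (14) completes the proof. ∎

### A.7. Proof of Theorem 3.1(iv).

We have $\|Z\|^2-N\sigma^2=O_P(\sqrt N)=o_P(H_q)$. By (2), with high probability $|\langle Z,M-B\rangle|\le C\sqrt{H_q}\,\|M-B\|$ for all $B\in\mathcal U_q$. For all such $B$, it follows that
$$\big|\,\|Y-B\|^2-N\sigma^2-\|M-B\|^2\,\big|\le\|M-B\|^2/2+CH_q.$$
If $M\in\mathcal U$, rounding down gives $B\in\mathcal U_q$ with $\|M-B\|^2\le Nq^{-2}$, so the test accepts. For a general $M$, every $B\in\mathcal U_q$ satisfies $\|M-B\|^2\ge Nd(M)^2$. The result follows because
$$q^{-2}+H_q/N\le C\{L/m+(L/n)^{2/3}\}.\qquad∎$$

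### A.8. Proof of Theorem 4.1.

For any vectors $x,x'$ and any comparable vectors $u,u'$,
$$|x-u|^2+|x'-u'|^2\ge\tfrac12\min\{|(x-x')_+|^2,\ |(x-x')_-|^2\}.\tag{17}$$

Let $J=\lceil C_5L/\ell\rceil$, where $C_5\ge4$ is large. Put $h=1/(2J)$ and $\mu=h^r/8$. Let $\nu_+$ and $\nu_-$ be the binomial$(J,1/2)$ law conditioned to be even and odd, respectively. Set $\theta_i=1/4+hk_i$, with independent $k_i$. Under the first law, $k_i\sim\nu_+$ if $a_i=1$ and $k_i\sim\nu_-$ if $a_i=-1$. Under the second, every $k_i\sim\nu_+$. In both cases (M1) holds.

(a) Under the first law, $\cos\pi k_i=a_i$. We may therefore take
$$f_j(\theta)=\theta+\mu\phi_j\cos\{\pi(\theta-1/4)/h\}.$$
Then $|f_j'-1|\le\pi/8$, and the derivatives of order at most $r$ are bounded.

(b) Select $n'=\lfloor n/3\rfloor$ rows of each sign. Let $A_k$ and $B_k$ count the selected rows of the two signs that have $k_i=k$. Under the second law,
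$$E\sum_k|A_k-B_k|\le\{2n'(J+1)\}^{1/2}=o(n),$$
because $J\le C(L+\sqrt{Lm})=o(n)$. With high probability, there are thus at least $n/4$ disjoint pairs of rows with equal $\theta_i$ and opposite $a_i$. The rows in each pair differ by $2\mu\phi$. By (17),
$$Nd(M)^2\ge(n/2)\lfloor m/2\rfloor\mu^2.$$

(c) The two laws differ only in the rows with $a_i=-1$, and only along the direction $(1,\dots,1)$. Let $\varphi$ be the standard normal density. Put $w=h\sqrt m/\sigma$ and $\mathcal Df(y)=\{f(y)-f(y-w)\}/2$. The total variation distance for one such row equals $\|\mathcal D^J\varphi\|_{L^1}$.

The operator $\mathcal D$ is a contraction on $L^1$. For every $l\le J$, we therefore have
$$\|\mathcal D^J\varphi\|_{L^1}\le(w/2)^l\|\varphi^{(l)}\|_{L^1}\le(w/2)^l\sqrt{l!}\le\Big(\frac{ml}{16\sigma^2J^2}\Big)^{l/2}.$$

Let $v=\sqrt{L/m}$, and recall that $\ell\le v$.

- If $m\le L$, take $l=J$. Then $J/m\ge C_5v$, so the base is at most $1/(1+v)=e^{-\ell}$ when $C_5$ is large.
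- If $m>L$, then $J\ge C_5\sqrt{Lm}$. Take $l=\lceil4L\rceil$. The base is at most $e^{-1}$ when $C_5$ is large.

In both cases the distance is at most $N^{-2}$. Summing over the independent rows proves (c). ∎

### A.9. Proof of Theorem 4.2.

In this proof, let $K=\lceil C_6L\rceil$ with $C_6=\max(4,e^2/\sigma^2)$. Put $x_k=\{1-\cos(k\pi/K)\}/2$ for $0\le k\le K$. Lagrange interpolation gives weights $\lambda_k$ such that
$$P(-K^{-2})=\sum_k\lambda_kP(x_k)$$
for every polynomial $P$ of degree at most $K$. The sign of $\lambda_k$ is $(-1)^k=T_K(1-2x_k)$. Hence
$$\sum_k|\lambda_k|=T_K(1+2K^{-2})\le\cosh2<4.$$

Let $\Lambda=\sum_k(\lambda_k)_+$. Let $\nu_0$ put mass $(\lambda_k)_+/\Lambda$ at $x_k$. Let $\nu_1$ put mass $(\lambda_k)_-/\Lambda$ at $x_k$ and mass $1/\Lambda>1/4$ at $-K^{-2}$. These are probability measures, and their first $K$ moments agree.

Put $J=\lceil(n/L)^{1/3}\rceil$ and $b=\lfloor n/(2J)\rfloor$. Form $J$ consecutive groups of $2b$ rows, and set all remaining rows equal to $(1,\dots,1)$. In group $k$, all entries of the first $b$ rows equal $(k-1/2)/J$. The entries of the last $b$ rows in column $j$ equal
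$$(k-1/2)/J+\xi_{kj}/(2J).$$
For $j>\lfloor m/2\rfloor$, take $\xi_{kj}=1$. The other $\xi_{kj}$ are independent. Their common distribution is $\nu_0$ under the first law and $\nu_1$ under the second. Both laws satisfy (M1), and the first is supported on $\mathcal U^\uparrow$.

By (M3), $J\to\infty$. Under the second law, with high probability at least $cJm$ of the $\xi_{kj}$ equal $-K^{-2}$. Pair the rows of the two halves of each group, and apply (17). The smaller term there is always the one coming from the negative $\xi_{kj}$. Thus
$$Nd(M)^2\ge c\,bJm\,(JK^2)^{-2}\ge cN\rho_2^2.$$

It remains to compare the two laws of $Y$. The standardized block sums that carry the $\xi_{kj}$ are sufficient and independent. Each is $N(t\xi_{kj},1)$ given $\xi_{kj}$, where
$$t^2=b/(2J\sigma)^2\le L/\sigma^2.$$
Expand the two mixture densities in Hermite polynomials and apply the Cauchy–Schwarz inequality. Since the first $K$ moments agree, the $L^1$ distance between the densities is at most
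$$2\Big(\sum_{l>K}t^{2l}/l!\Big)^{1/2}\le2\Big(\sum_{l>K}e^{-l}\Big)^{1/2}\le2N^{-2}.$$
There are at most $N$ blocks, so the total variation distance tends to zero. ∎

### A.10. Proof of Theorem 3.1(i).

Suppose that one law for $M$ is supported on $\mathcal U$, and that another gives probability $1-o(1)$ to $\{d(M)\ge\rho\}$. If the two laws of $Y$ are at total variation distance $o(1)$, then averaging the error probabilities of any test shows that $\mathcal R(\rho)\to1$.

Theorem 4.2 therefore gives $\mathcal R(c\rho_2)\to1$. When $m\le n$, Theorem 4.1 with $r=1$ gives $\mathcal R(c\rho_1)\to1$. When $m>n$, we have $\rho_1/\rho_2\le m^{-1/6}L^{7/6}\to0$. Part (i) follows. ∎
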